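\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{\textbf{A semi-definite program determines how much max-Rains entanglement a quantum channel can destroy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a sender transmits part of a shared state through a quantum channel, the entanglement between her and the receiver can rise or fall. Berta and Wilde determined the largest rise of the max-Rains relative entropy. We determine the largest fall. For every finite-dimensional channel, with memories of arbitrary finite dimension, it is given by an additive semi-definite program (SDP). For the erasure channel with erasure probability strictly between zero and one, no finite memory attains it. The formula is a case of a general theorem. For any two finite-dimensional channels with a common input and bipartite outputs, the supremum of the difference between the max-Rains relative entropies of the outputs is given by an SDP over completely positive maps from one output to the other. It also follows that the bidirectional max-Rains information, known to bound the amortized max-Rains information of a bipartite channel, always equals it. The main tool is a construction in which the partial transpose imitates an arbitrary Hermiticity-preserving map on an encoded system, up to a constant factor in norm.
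\end{abstract}

\section{Introduction}

Many converse bounds for assisted quantum communication come from tracking the entanglement between a sender, Alice, and a receiver, Bob, from one channel use to the next \cite{BHLS03,CMH17,KW18}. They share a state $\rho_{A'AB'}$, and Alice sends $A$ through a channel $\cN_{A\to B}$, producing $\omega_{A'BB'}$. For an entanglement measure $E$, the net entanglement of this step is
\begin{equation}\label{eq:net}
E(A';BB')_\omega-E(A'A;B')_\rho .
\end{equation}
Its supremum over all states is the amortized entanglement of $\cN$. The memories $A'$ and $B'$ have no dimension bound, so it is not obvious how to compute this supremum. Berta and Wilde \cite{BW18} showed that for the max-Rains relative entropy $R_{\max}$ it equals the max-Rains information $R_{\max}(\cN)$. That quantity is given by a semi-definite program (SDP) \cite{WFD19} and is attained with $B'$ trivial.

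We ask about the other end of the range of \eqref{eq:net}: \emph{how much max-Rains entanglement can one use of a channel destroy?} Here the prior state matters. If $|A|=d$, a noiseless channel destroys at most $\log_2d$ ebits, while a channel that discards its input can destroy $2\log_2d$, because $A$ can carry a key to entanglement stored in the memories. For a channel that does each with some probability, it is unclear whether one state can be maximally vulnerable to both.

The rise and the fall are instances of a single comparison problem. Let $\cM$ and $\cN$ be finite-dimensional channels on the same input $C$, each with an output divided in some way between Alice and Bob. Define
\begin{equation}\label{eq:Delta}
\Delta(\cM\|\cN)=\sup_{\rho_{A'CB'}}\big[R_{\max}(\cM(\rho))-R_{\max}(\cN(\rho))\big].
\end{equation}
Here $A'$ and $B'$ have arbitrary finite dimension, and entanglement is evaluated between everything Alice holds and everything Bob holds. Taking one of the two channels to be ``Alice keeps the input'' gives the two ends of the range of \eqref{eq:net}.

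In this paper, we solve the comparison problem for every such pair. With $T$ the transpose on Bob's systems, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\Delta(\cM\|\cN)=\log_2\min\big\{\|T\circ\Lambda\circ T\|_\diamond:\ \Lambda\text{ and }\Lambda\circ\cN-\cM\text{ are completely positive}\big\}.
\end{equation}
The minimum is an SDP of size polynomial in the input and output dimensions. The inequality ``$\le$'' is essentially the amortization inequality of \cite{BW18,DBW17}, applied to $\Lambda$. Our contribution is the converse. It says that every bound on the difference in \eqref{eq:Delta} that holds for all states is a consequence of that inequality.

There are two main applications. First, the largest fall in \eqref{eq:net} is the least max-Rains information of a completely positive map $\Lambda$, from Bob back to Alice, such that $\Lambda\circ\cN-\id$ is completely positive. We evaluate it for erasure and depolarizing channels. For erasure probability $0<p<1$ and $d\ge2$, it is approached only as the memories grow without bound. Second, for every bipartite channel, the SDP bound of Das, B\"auml, and Wilde \cite{DBW17} on the amortized max-Rains information is an equality.

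SDP duality alone does not prove \eqref{eq:intro}. A dual solution provides operators that are positive on one auxiliary space and operators with small norms on another. The two spaces are related by a Hermiticity-preserving map that has no evident connection to a partial transpose. To obtain a state, we construct memories whose partial transpose imitates this map. The construction loses a constant factor, which we then remove by taking tensor powers.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:technical} gives the construction, and Section~\ref{sec:application} derives \eqref{eq:intro} and its applications. Section~\ref{sec:emax} treats the max-relative entropy of entanglement when both outputs go to Bob. Section~\ref{sec:prior} compares the results with earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background and notation}\label{sec:background}

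All systems are finite-dimensional, and identity maps on spectator systems are omitted. For linear maps, $\Lambda\ge\Lambda'$ means that $\Lambda-\Lambda'$ is completely positive, and $\Lambda^\dagger$ is the Hilbert--Schmidt adjoint. We write $\Upsilon=\sum_{i,j}\kb{ii}{jj}$, so that $J^\Lambda=\Lambda(\Upsilon)$ is the Choi operator. Standard facts about the diamond norm can be found in \cite{Wat18}.

A \emph{shared system} is one in which each tensor factor belongs to Alice or to Bob. The map $T$ transposes all of Bob's factors. For $\rho\ge0$ on a shared system, the max-Rains relative entropy is $R_{\max}(\rho)=\log_2W(\rho)$, where \cite{WD16,WFD19}
\begin{equation}\label{eq:W}
W(\rho)=\min\{\|T(Y)\|_1:Y\ge\rho\}=\max\{\Tr\{Q\rho\}:Q\ge0,\ \|T(Q)\|_\infty\le1\}.
\end{equation}
We write $W(A;B)_\rho$ when the cut needs to be shown. By \eqref{eq:W}, $W$ is homogeneous, multiplicative under tensor products, and additive over blocks labeled by a classical flag held by Bob.

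Let $\cM_{C\to O_1}$ and $\cN_{C\to O_2}$ be channels whose outputs $O_1$ and $O_2$ are shared systems. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\cM\|\cN)=\min\{\|T\circ\Lambda\circ T\|_\diamond:\ \Lambda_{O_2\to O_1}\ge0,\ \Lambda\circ\cN\ge\cM\}.
\end{equation}
The diamond norm of a Hermiticity-preserving map with output $O_1$ is the least value of $\|\Tr_{O_1}\{V_++V_-\}\|_\infty$ over decompositions $V_+-V_-$ of its Choi operator with $V_\pm\ge0$ \cite{RTG21}. Thus $\Gamma(\cM\|\cN)$ is the value of the following SDP:
\begin{align}
\text{minimize }&\ \|\Tr_{O_1}\{V_++V_-\}\|_\infty\nonumber\\
\text{subject to }&\ V_+,\ V_-,\ J^\Lambda\ge0,\qquad T(V_+-V_-)=J^\Lambda,\qquad J^{\Lambda\circ\cN}\ge J^{\cM}.\label{eq:sdp}
\end{align}
Here $T$ acts on Bob's factors of both $O_1$ and $O_2$.

An \emph{embedding of multiplicity $n$} is a map on operators of the form $x\mapsto U(x\otimes I_n)U^\dagger$, with $U$ an isometry. It is completely positive, preserves products and the operator norm, and multiplies the trace and the trace norm by $n$. These properties persist in the presence of a spectator system.

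We write $\odot$ for the entrywise product. If $u$ is a $\nu\times\nu$ matrix and $x$ acts on $\mathbb C^\nu\otimes O$, then $u\odot x$ multiplies the $(a,b)$ block of $x$ by $u_{ab}$. In particular, $I\odot x$ is the block-diagonal part of $x$. A \emph{phase matrix} is a Hermitian matrix with zero diagonal and all other entries in $\{\pm1,\pm\mathrm i\}$.

\section{Main technical result}\label{sec:technical}

In \eqref{eq:W}, the order constraints are imposed on one side of the partial transpose and the norms are evaluated on the other. The following proposition lets us put any Hermiticity-preserving map in that position, at the cost of a factor of two. The auxiliary systems $H$, $K$, and $\mathbb C^\nu$ count as Alice's, so $T$ does not act on them.

\begin{proposition}\label{prop:universal}
Let $\Psi_{K\to H}$ be a Hermiticity-preserving map, let $O_1$ and $O_2$ be shared systems, let $r_{HO_1}\ge0$, and let $y_{KO_2}$ be Hermitian. For every $\varepsilon>0$ there exist a shared system $A'B'$, a completely positive map $\cE_{H\to A'B'}$, an operator $Q_{A'B'O_1}\ge0$, and a Hermitian operator $Y_{A'B'O_2}$ such that
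\begin{align}
\cE^\dagger(Q)&=r, & \|T(Q)\|_\infty&\le\|T(\Psi^\dagger(r))\|_\infty+\varepsilon,\label{eq:univQ}\\
Y&\ge\cE(\Psi(y)), & \|T(Y)\|_1&\le2\|T(y)\|_1+\varepsilon.\label{eq:univY}
\end{align}
\end{proposition}

The proof uses two lemmas. The first makes the partial transpose act as multiplication by a phase matrix, with an adjustable weight on the off-diagonal part.

\begin{lemma}\label{lem:phases}
Let $u$ be a $\nu\times\nu$ phase matrix and let $t$ be a power of two. There is an embedding $\theta$ of $\mathbb C^\nu$ into a shared system $A'B'$, of some multiplicity $D$, such that
\begin{align}
\|T(\theta(x))\|_\infty&\le t^{-1}\|\bar u\odot T(x)\|_\infty+\|I\odot T(x)\|_\infty,\label{eq:thetainf}\\
D^{-1}\|T(\theta(x))\|_1&\le t\,\|\bar u\odot T(x)\|_1+\|I\odot T(x)\|_1\label{eq:thetaone}
\end{align}
for every shared system $O$ and every operator $x$ on $\mathbb C^\nu\otimes O$.
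\end{lemma}

\begin{proof}
Let $S$ be the Sylvester--Hadamard matrix of size $t^2$. It is symmetric, has entries $\pm1$, and satisfies $S^2=t^2I$. Let $P$ be the rank-one projector of the same size whose entries all equal $t^{-2}$. The matrix
\[
h=\bar u\otimes S+I\otimes t^2P
\]
is Hermitian, has unit diagonal, and has all its entries in $\{\pm1,\pm\mathrm i\}$.

Let $A'$ be the space on which $h$ acts. Let $B'$ consist of one copy of $\mathbb C^4$ for each row index $\alpha$ of $h$, with shift and clock operators obeying $Z_\alpha X_\alpha=\mathrm iX_\alpha Z_\alpha$. Order the indices and set
\[
V_\alpha=X_\alpha\prod_{\beta<\alpha}Z_\beta^{e_{\alpha\beta}},\qquad\text{where }\mathrm i^{e_{\alpha\beta}}=\bar h_{\alpha\beta}.
\]
Then $V_\alpha V_\beta=\bar h_{\alpha\beta}V_\beta V_\alpha$ for all $\alpha,\beta$. Hence $V_\alpha V_\beta^\dagger=h_{\alpha\beta}V_\beta^\dagger V_\alpha$, and transposing gives
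\begin{equation}\label{eq:commute}
(V_\alpha V_\beta^\dagger)^{\mathsf T}=h_{\alpha\beta}\,V_\alpha^{\mathsf T}(V_\beta^{\mathsf T})^\dagger .
\end{equation}
The map $\iota(z)=\sum_{\alpha,\beta}z_{\alpha\beta}\kb\alpha\beta\otimes V_\alpha V_\beta^\dagger$ is an embedding of multiplicity $D=|B'|$. So is the map $\iota'$ defined with $V_\alpha^{\mathsf T}$ in place of $V_\alpha$. Set $\theta(x)=\iota(x\otimes P)$. By \eqref{eq:commute},
\[
T(\theta(x))=\iota'\big(h\odot(T(x)\otimes P)\big)=\iota'\big((\bar u\odot T(x))\otimes t^{-2}S+(I\odot T(x))\otimes P\big).
\]
Both bounds follow, because $\|t^{-2}S\|_\infty=t^{-1}$ and $\|t^{-2}S\|_1=t$.
\end{proof}

The second lemma shows that a multiple of one phase matrix can approximate both $\Psi$ and $\Psi^\dagger$ in operator norm.

\begin{lemma}\label{lem:plant}
For each Hermiticity-preserving map $\Psi_{K\to H}$ there is a constant $c$ with the following property. For every $n\in\mathbb N$ there is a $\lambda>0$ such that, for arbitrarily large $\nu$, there exist a $\nu\times\nu$ phase matrix $u$ and embeddings $\pi_H,\pi_K$ of $H,K$ into $\mathbb C^\nu$, both of multiplicity $n$, with
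\begin{align}
\|\lambda u\odot\pi_K(x)-\pi_H(\Psi(x))\|_\infty&\le c\,n^{-1/2}\|x\|_\infty,\label{eq:p1}\\
\|\lambda\bar u\odot\pi_H(z)-\pi_K(\Psi^\dagger(z))\|_\infty&\le c\,n^{-1/2}\|z\|_\infty,\label{eq:p2}\\
\|I\odot\pi_H(z)\|_\infty&\le c\,(n/\nu)\|z\|_\infty\label{eq:p3}
\end{align}
for all operators $x$ on $K$ and $z$ on $H$.
\end{lemma}

\begin{proof}
Let $i$ and $j$ index bases of $H$ and $K$, and let $k,l\in\{1,\dots,n\}$. Take $\nu$ to be a multiple of $2^{n(|H|+|K|)}$. Choose functions $f_{ki},g_{lj}:\{1,\dots,\nu\}\to\{\pm1\}$ that are independent uniform signs when their argument is uniform. For a function $\phi$, put $|\phi\rangle=\nu^{-1/2}\sum_a\phi(a)|a\rangle$. Products over distinct subsets of these functions give orthonormal vectors. In particular,
\[
\pi_H(\kb i{i'})=\sum_k\kb{f_{ki}}{f_{ki'}},\qquad\pi_K(\kb j{j'})=\sum_l\kb{g_{lj}}{g_{lj'}}
\]
define embeddings of multiplicity $n$. The entries of these matrices have modulus at most $n/\nu$, which gives \eqref{eq:p3}.

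We first prove \eqref{eq:p1} and \eqref{eq:p2} with a general Hermitian matrix $\mu$ in place of $\lambda u$. Write $\psi_{ii'jj'}=\langle i|\Psi(\kb j{j'})|i'\rangle$ and set
\[
\mu_{ab}=\frac1n\sum_{k,l}\sum_{i,i',j,j'}\psi_{ii'jj'}\,f_{ki}(a)g_{lj}(a)\,f_{ki'}(b)g_{lj'}(b).
\]
This matrix is Hermitian because $\Psi$ preserves Hermiticity. For basis vectors $e,e'$ of $K$,
\[
\mu\odot\pi_K(\kb e{e'})=\sum_{i,i',j,j'}\psi_{ii'jj'}F_{ije}F_{i'j'e'}^\dagger,\qquad
F_{ije}=\frac1{\sqrt n}\sum_{k,l,l'}\kb{f_{ki}\,g_{lj}\,g_{l'e}}{k,l,l'}.
\]
The terms of $F_{ije}$ with $(l,j)=(l',e)$ add up to $\delta_{je}F_i$, where $F_i=n^{-1/2}\sum_{k,l}\kb{f_{ki}}{k,l,l}$. These operators satisfy $F_iF_{i'}^\dagger=\pi_H(\kb i{i'})$, so $\|F_i\|_\infty=1$. Every other term contains a product of three distinct functions, and each such product occurs in at most two columns. Therefore $\|F_{ije}-\delta_{je}F_i\|_\infty\le\sqrt{2/n}$, and
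\[
\|\mu\odot\pi_K(\kb e{e'})-\pi_H(\Psi(\kb e{e'}))\|_\infty=O(n^{-1/2}),
\]
with a constant depending only on $\Psi$. This gives \eqref{eq:p1} for $\mu$. Since $\bar\psi_{ii'jj'}=\langle j|\Psi^\dagger(\kb i{i'})|j'\rangle$, the same argument with $f$ and $g$ exchanged gives \eqref{eq:p2} for $\bar\mu$.

We now round $\mu$ to a phase matrix. Set $\lambda=1+2n\sum|\psi_{ii'jj'}|$. Then $|\mu_{ab}|/\lambda\le1/2$, so $\mu_{ab}/\lambda$ lies in the convex hull of $\{\pm1,\pm\mathrm i\}$. For $a<b$, draw $u_{ab}$ independently from this set with mean $\mu_{ab}/\lambda$. These entries determine a phase matrix $u$.

Fix $n$ and a Hermitian $x$, and let $\nu\to\infty$. The entries of $(\lambda u-\mu)\odot\pi_K(x)$ are $O(1/\nu)$, so its diagonal part tends to zero in norm. Its off-diagonal part $G$ is Hermitian, with independent centered entries above the diagonal. The expectation of $G_{a_1a_2}G_{a_2a_3}G_{a_3a_4}G_{a_4a_1}$ thus vanishes unless $a_1=a_3$ or $a_2=a_4$. It follows that
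\[
\mathbb E\|G\|_\infty^4\le\mathbb E\Tr\{G^4\}\le2\nu^3\cdot O(\nu^{-4})\longrightarrow0 .
\]
The same holds for $(\lambda\bar u-\bar\mu)\odot\pi_H(z)$ with $z$ Hermitian. Apply Markov's inequality and a union bound as $x$ and $z$ range over fixed Hermitian bases. For all large admissible $\nu$, some $u$ makes all these errors at most $n^{-1/2}$. Linearity completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Fix $n$ and apply Lemma~\ref{lem:plant} with $\nu\ge\lambda n^{5/4}$. There is then a power of two $t\ge1$ for which
\begin{equation}\label{eq:s}
n^{-1/4}\le s\le2n^{-1/4},\qquad\text{where }s=\lambda tn/\nu .
\end{equation}
Apply Lemma~\ref{lem:phases} to $u$ and $t$. Below, implied constants depend on $\Psi,r,y,O_1,O_2$, but not on $n$, $\nu$, or $t$. The bounds \eqref{eq:p1}--\eqref{eq:p3} extend to operators with a spectator $O_1$ or $O_2$ by expanding in a fixed operator basis of that system. In particular,
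\[
\delta:=\|\lambda u\odot\pi_K(y)-\pi_H(\Psi(y))\|_\infty=O(n^{-1/2}).
\]
Pick
\[
\cE=\frac{\theta\circ\pi_H}{\lambda tnD},\qquad Q=\lambda t\,\theta(\pi_H(r)),\qquad Y=\frac{\theta\big(\lambda u\odot\pi_K(y)+\delta I\big)}{\lambda tnD}.
\]
Since $\theta\circ\pi_H$ is an embedding of multiplicity $nD$, the map $\cE$ is completely positive, $Q\ge0$, and $\cE^\dagger(Q)=r$. The choice of $\delta$ gives $Y\ge\cE(\Psi(y))$.

It remains to bound the norms. The transposes on $O_1$ and $O_2$ commute with $\Psi^\dagger$, $\pi_H$, $\pi_K$, and the entrywise products. By \eqref{eq:thetainf}, \eqref{eq:p2}, and \eqref{eq:p3},
\begin{align*}
\|T(Q)\|_\infty&\le\|\lambda\bar u\odot\pi_H(T(r))\|_\infty+\lambda t\,\|I\odot\pi_H(T(r))\|_\infty\\
&\le\|T(\Psi^\dagger(r))\|_\infty+O(n^{-1/2})+O(s).
\end{align*}
In $Y$, the term containing $u$ has no diagonal blocks, and the term $\delta I$ has no others. So \eqref{eq:thetaone} gives
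\[
\|T(Y)\|_1\le\frac1n\|\bar u\odot u\odot\pi_K(T(y))\|_1+\frac{\delta\nu|O_2|}{\lambda tn}\le2\|T(y)\|_1+O(n^{-1/2}/s).
\]
The last step uses $\bar u\odot u\odot x=x-I\odot x$, whose trace norm is at most $2\|x\|_1$. By \eqref{eq:s}, all error terms are $O(n^{-1/4})$. Taking $n$ large proves \eqref{eq:univQ} and \eqref{eq:univY}.
\end{proof}

\section{Application to amortized max-Rains quantities}\label{sec:application}

\subsection{Comparison of two channels}

We first put the dual of \eqref{eq:Gamma} in the form that Proposition~\ref{prop:universal} accepts.

\begin{lemma}\label{lem:dual}
Let $\cM_{C\to O_1}$ and $\cN_{C\to O_2}$ be channels with shared outputs. Let $|H|=|O_1|$ and $r=\Upsilon_{HO_1}$. There exist $X_{HC}\ge0$, a Hermiticity-preserving map $\Psi_{K\to H}$, and a Hermitian $y_{KO_2}$ such that
\begin{equation}\label{eq:dual}
\|T(y)\|_1\le1,\quad\|T(\Psi^\dagger(r))\|_\infty\le1,\quad\cN(X)\le\Psi(y),\quad\Tr\{r\cM(X)\}=\Gamma(\cM\|\cN).
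\end{equation}
\end{lemma}

\begin{proof}
Pair Hermiticity-preserving maps $\Lambda_{O_2\to O_1}$ with Hermitian operators $Z_{HO_2}$ by
\[
\langle\Lambda,Z\rangle=\Tr\{r\Lambda(Z)\}=\Tr\{J^{\Lambda^\dagger}Z\}.
\]
Under this pairing, the completely positive maps and the positive operators are dual cones. Let $\mathcal B$ be the unit ball of the norm dual to $\Lambda\mapsto\|T\circ\Lambda\circ T\|_\diamond$.

By the definition of the diamond norm, $\|T\circ\Lambda\circ T\|_\diamond$ is the maximum of $\Tr\{q\Lambda(y)\}$ over Hermitian $y_{KO_2}$ and $q_{KO_1}$ with $\|T(y)\|_1\le1$, $\|T(q)\|_\infty\le1$, and $|K|=|O_2|$. By the Choi isomorphism, $q=\Psi^\dagger(r)$ for a Hermiticity-preserving $\Psi$, and then $\Tr\{q\Lambda(y)\}=\langle\Lambda,\Psi(y)\rangle$. So $\mathcal B$ is the convex hull of the compact set of these operators $\Psi(y)$.

A convex combination $\sum_kp_k\Psi_k(y_k)$ has the same form on $K=\bigoplus_kK_k$. Indeed, take $y=\bigoplus_kp_ky_k$ and $\Psi(x)=\sum_k\Psi_k(x_{kk})$, so that $\Psi^\dagger(r)=\bigoplus_k\Psi_k^\dagger(r)$. Thus every $Z\in\mathcal B$ equals $\Psi(y)$ for a pair obeying the first two conditions in \eqref{eq:dual}.

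A large multiple of $\Tr\{\cdot\}I$ is strictly feasible in \eqref{eq:Gamma}. Slater's theorem therefore gives a multiplier $X_{HC}\ge0$ for the constraint $\Lambda\circ\cN\ge\cM$, with
\[
\Gamma(\cM\|\cN)=\Tr\{r\cM(X)\}+\inf_{\Lambda\ge0}\max_{Z\in\mathcal B}\langle\Lambda,Z-\cN(X)\rangle .
\]
The infimum is finite, so by homogeneity it is zero. Since $\mathcal B$ is compact and convex, Sion's minimax theorem gives $Z\in\mathcal B$ with $\langle\Lambda,Z-\cN(X)\rangle\ge0$ for all $\Lambda\ge0$. This means that $\cN(X)\le Z$.
\end{proof}

\begin{theorem}\label{thm:main}
For all finite-dimensional channels $\cM_{C\to O_1}$ and $\cN_{C\to O_2}$ with shared outputs,
\[
\Delta(\cM\|\cN)=\log_2\Gamma(\cM\|\cN).
\]
Moreover, $\Delta(\cM\otimes\cM'\|\cN\otimes\cN')=\Delta(\cM\|\cN)+\Delta(\cM'\|\cN')$ for any second such pair $\cM',\cN'$.
\end{theorem}

\begin{proof}
Write $\Delta$ and $\Gamma$ for short. Let $\Lambda$ be optimal in \eqref{eq:Gamma} and let $Y\ge\cN(\rho)$. Then
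\[
\Lambda(Y)\ge\Lambda(\cN(\rho))\ge\cM(\rho),\qquad\|T(\Lambda(Y))\|_1\le\Gamma\,\|T(Y)\|_1 .
\]
Hence $W(\cM(\rho))\le\Gamma\,W(\cN(\rho))$, and so $\Delta\le\log_2\Gamma$.

For the converse, take $r,X,\Psi,y$ from Lemma~\ref{lem:dual} and fix $m\in\mathbb N$. Apply Proposition~\ref{prop:universal} to $\Psi^{\otimes m}$, $r^{\otimes m}$, and $y^{\otimes m}$, with $\varepsilon=1$. This gives $\cE,Q,Y$ with $\|T(Q)\|_\infty\le2$ and $\|T(Y)\|_1\le3$. Consider the positive operator $\rho=\cE(X^{\otimes m})$ on $A'B'C^m$. Since $0\le\cN(X)\le\Psi(y)$,
\[
\cN^{\otimes m}(\rho)=\cE(\cN(X)^{\otimes m})\le\cE(\Psi(y)^{\otimes m})\le Y .
\]
Also, $\Tr\{Q\cM^{\otimes m}(\rho)\}=\Tr\{r\cM(X)\}^m=\Gamma^m$. By \eqref{eq:W},
\begin{equation}\label{eq:mcopies}
W(\cN^{\otimes m}(\rho))\le3,\qquad W(\cM^{\otimes m}(\rho))\ge\Gamma^m/2 .
\end{equation}
Now replace $\cN$ by $\cM$ on one copy of $C$ at a time. At each step the outputs of the other $m-1$ channels can be regarded as part of the memories, so $W$ grows by a factor of at most $2^\Delta$. With \eqref{eq:mcopies}, this gives $\Gamma^m\le6\cdot2^{m\Delta}$. Letting $m\to\infty$ yields $\log_2\Gamma\le\Delta$.

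For additivity, product inputs give ``$\ge$'' because $W$ is multiplicative. Tensor products of feasible maps in \eqref{eq:Gamma} give ``$\le$'' because the diamond norm is multiplicative.
\end{proof}

\begin{remark}
The theorem also covers linear inequalities among several channels. Let $\cN_1,\dots,\cN_k$ have a common input and shared outputs, and let $a,b$ be non-zero vectors with non-negative entries. Let $\cN_a$ apply $\cN_i$ with probability proportional to $a_i$ and tell Bob the value of $i$, and define $\cN_b$ likewise. Then
\[
\sum_ia_iW(\cN_i(\rho))\le\sum_ib_iW(\cN_i(\rho))
\]
holds for all memories and all states if and only if $\Gamma(\cN_a\|\cN_b)\le\sum_ib_i/\sum_ia_i$.
\end{remark}

\subsection{The entanglement that a channel can destroy}

For a channel $\cN_{A\to B}$ from Alice to Bob, define the \emph{max-Rains loss}
\begin{equation}\label{eq:L}
L_{\max}(\cN)=\log_2\min\{\|\Lambda\circ T\|_\diamond:\ \Lambda_{B\to A}\ge0,\ \Lambda\circ\cN\ge\id_A\}.
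\end{equation}
The SDP for the max-Rains information \cite{WFD19} makes sense for any completely positive $\Lambda$ and reads $R_{\max}(\Lambda)=\log_2\min\{\|\Lambda'\circ T\|_\diamond:\Lambda'\ge\Lambda\}$. So $L_{\max}(\cN)$ is also the least $R_{\max}(\Lambda)$ among the maps allowed in \eqref{eq:L}.

\begin{corollary}\label{cor:loss}
Let $\cN_{A\to B}$ be a channel with $|A|=d$. For every state $\rho_{A'AB'}$, with $\omega=\cN(\rho)$,
\begin{equation}\label{eq:range}
-L_{\max}(\cN)\le R_{\max}(A';BB')_\omega-R_{\max}(A'A;B')_\rho\le R_{\max}(\cN),
\end{equation}
and neither constant can be improved. The loss is additive under tensor products, and $\log_2d\le L_{\max}(\cN)\le2\log_2d$.
\end{corollary}

\begin{proof}
The upper end of \eqref{eq:range} is the theorem of \cite{BW18}. The lower end and additivity follow from Theorem~\ref{thm:main}, with $\cM=\id_A$ and its output assigned to Alice. If $A$ is maximally entangled with $B'$ and $A'$ is trivial, then $\log_2d$ ebits are lost. Finally, $\Lambda=d\Tr\{\cdot\}I$ is feasible in \eqref{eq:L} and has value $d^2$.
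\end{proof}

\begin{proposition}\label{prop:erasure}
Let $d\ge2$ and $0\le p\le1$. The erasure channel $\cN_p=(1-p)\id+p\Tr\{\cdot\}\kb ee$ and the depolarizing channel $\cD_p=(1-p)\id+p\Tr\{\cdot\}I/d$ satisfy
\[
L_{\max}(\cN_p)=L_{\max}(\cD_p)=\log_2d-\log_2(1-p+p/d).
\]
For $\cN_p$ with $0<p<1$, the left inequality in \eqref{eq:range} is strict for every finite-dimensional state.
\end{proposition}

\begin{proof}
Put $f=(1-p)/d+p/d^2$ and $\Phi=\Upsilon/d$. For $\Lambda_0=(\id+\Tr\{\cdot\}I)/(d+1)$, the map $\Lambda_0\circ T$ is a channel. The composition $\Lambda_0\circ\cD_p$ is a mixture of Weyl conjugations in which the identity has weight $f$. So $\Lambda_0/f$ is feasible, and $L_{\max}(\cD_p)\le-\log_2f$. Bob can convert $\cN_p$ into $\cD_p$ locally, so $L_{\max}(\cN_p)\le L_{\max}(\cD_p)$. Finally, if $\Lambda$ is feasible for $\cN_p$, then
\[
1\le(1-p)\Tr\{\Phi\Lambda(\Phi)\}+\frac p{d^2}\Tr\{\Lambda(\kb ee)\}\le f\,\|\Lambda\circ T\|_\diamond .
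\]
For the first term we transposed the reference system and used $\|T(\Phi)\|_\infty=1/d$. This proves the formula.

Now let $0<p<1$. For a state $\rho_{A'AB'}$, write
\[
w=W(A'A;B')_\rho,\qquad w_1=W(A';AB')_\rho,\qquad w_0=W(A';B')_\rho .
\]
The formula at $p=0$ and $p=1$ gives
\begin{equation}\label{eq:two}
w_1\ge w/d,\qquad w_0\ge w/d^2 .
\end{equation}
Since $W(\cN_p(\rho))=(1-p)w_1+pw_0$, equality on the left of \eqref{eq:range} would force equality in both. Suppose that this happens.

Let $Q$ be an optimal witness for $w$ and put $G=T_{B'}(Q)$. Let $Y_1\ge\rho$ and $Y_0\ge\rho_{A'B'}$ be optimal for $w_1$ and $w_0$. From $\|G\|_\infty\le1$ we get $\|T_A(G)\|_\infty\le d$ and $\|\Tr_AG\|_\infty\le d$. Using $\rho\le d\,I_A\otimes\rho_{A'B'}$ in the second line,
\begin{align*}
w&\le\Tr\{QY_1\}=\Tr\{T_A(G)\,T_{AB'}(Y_1)\}\le d\,w_1=w,\\
w&\le d\Tr\{Q(I_A\otimes Y_0)\}=d\Tr\{(\Tr_AG)\,T_{B'}(Y_0)\}\le d^2w_0=w.
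\end{align*}
So H\"older's inequality is tight in both lines. By the first, $T_{AB'}(Y_1)$ is supported on the eigenspaces of $T_A(G)$ with eigenvalues $\pm d$. By the second, every unit eigenvector $v$ of $T_{B'}(Y_0)$ with non-zero eigenvalue has $\langle v|\Tr_AG|v\rangle=\pm d$.

Because $\|G\|_\infty\le1$, such a $v$ satisfies $G|i\rangle|v\rangle=\pm|i\rangle|v\rangle$ for every basis vector $|i\rangle$ of $A$, with a sign independent of $i$. The blocks of $G$ therefore obey $G_{ij}v=\pm\delta_{ij}v$, so $|i\rangle|v\rangle$ is an eigenvector of $T_A(G)$ with eigenvalue $\pm1$. As $d\ge2$, the operators $T_{AB'}(Y_1)$ and $I_A\otimes T_{B'}(Y_0)$ have orthogonal supports. But
\[
\Tr\{T_{AB'}(Y_1)(I_A\otimes T_{B'}(Y_0))\}=\Tr\{Y_1(I_A\otimes Y_0)\}\ge\Tr\{\rho_{A'B'}^2\}>0,
\]
which is a contradiction.
\end{proof}

This answers the question about simultaneous vulnerability raised in the introduction. For every $\varepsilon>0$, some state meets both bounds in \eqref{eq:two} within a factor $1+\varepsilon$, and no finite-dimensional state meets both exactly.

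\subsection{Bipartite channels}

Let $\cM_{A_0B_0\to A_1B_1}$ be a channel with an input and an output for each party. Das, B\"auml, and Wilde \cite{DBW17} defined its bidirectional max-Rains information as
\[
R_{\max}^{2\to2}(\cM)=\log_2\min\big\{\|\Tr_{A_1B_1}\{V_++V_-\}\|_\infty:\ V_\pm\ge0,\ T(V_+-V_-)\ge J^\cM\big\}.
\]
They proved that it bounds the net max-Rains entanglement generated by $\cM$, and used this to obtain a strong converse for entanglement generation. Their bound on the net entanglement is always tight.

\begin{corollary}\label{cor:bidirectional}
For every finite-dimensional bipartite channel $\cM$,
\[
\sup_{\rho_{A'A_0B_0B'}}\big[R_{\max}(A'A_1;B_1B')_{\cM(\rho)}-R_{\max}(A'A_0;B_0B')_\rho\big]=R_{\max}^{2\to2}(\cM).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\cN$ the identity on the shared system $A_0B_0$. The constraints in \eqref{eq:sdp} reduce to $V_\pm\ge0$ and $T(V_+-V_-)\ge J^\cM$.
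\end{proof}

\section{Comparison by the max-relative entropy of entanglement}\label{sec:emax}

The max-relative entropy of entanglement is $E_{\max}=\log_2W_{\mathrm{sep}}$, where $W_{\mathrm{sep}}(\rho)$ is the least trace of a separable operator $Y\ge\rho$ \cite{BW18}. Note that $W\le W_{\mathrm{sep}}$. When both outputs go entirely to Bob, a much smaller construction suffices, and it applies to both measures. It adapts the Weyl-covariant ensembles used in quantum Blackwell theorems \cite{Che09,Bus12,Jen20}.

\begin{proposition}\label{prop:local}
Let $\cM_{A\to B_1}$ and $\cN_{A\to B_2}$ be channels whose outputs belong to Bob, and let $E$ be $R_{\max}$ or $E_{\max}$. Then
\[
\max_{\rho_{A'AB'}}\big[E(A';B_1B')_{\cM(\rho)}-E(A';B_2B')_{\cN(\rho)}\big]=\log_2\min\{\gamma:\ \cM\le\gamma\,\cD\circ\cN,\ \cD\text{ a channel}\}.
\]
The maximum is attained with $|A'|=|B_1|^2$ and $|B'|=|B_1|^3$. It is zero if and only if $\cM=\cD\circ\cN$ for some channel $\cD$.
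\end{proposition}

\begin{proof}
Here $T$ is a full transpose on both outputs, so $\|T\circ\Lambda\circ T\|_\diamond=\|\Lambda\|_\diamond$. Every $\Lambda\ge0$ satisfies $\Lambda\le\|\Lambda\|_\diamond\cD$ for some channel $\cD$. The minimum is therefore $\Gamma=\Gamma(\cM\|\cN)$. The inequality ``$\le$'' holds because $W$ and $W_{\mathrm{sep}}$ are homogeneous, monotone in the operator order, and non-increasing under local channels.

For ``$\ge$'', take $r,X,\Psi,y$ from Lemma~\ref{lem:dual}. Every channel $\cD$ satisfies $\Tr\{r\cD(\cN(X))\}\le\langle\cD,\Psi(y)\rangle\le1$. For $Z_{HB_2}\ge0$, the duality for conditional min-entropy \cite{KRS09} states that
\[
\max_{\cD}\Tr\{r\cD(Z)\}=\min\{\Tr\{\tau\}:Z\le I_H\otimes\tau\}.
\]
Hence $\cN(X)\le I_H\otimes\tau$ for some state $\tau$.

Let $d=|B_1|$ and let $U_1,\dots,U_{d^2}$ be the Weyl operators on $H$. Let $\Phi_1,\dots,\Phi_{d^2}$ be the orthogonal maximally entangled states with vectors $d^{-1}\sum_{a=1}^{d^2}e^{2\pi\mathrm ika/d^2}|aa\rangle$, shared by Alice and Bob. Now give $H$ to Bob and set
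\[
\rho=\sum_kU_kXU_k^\dagger\otimes\Phi_k,\qquad Q=d\sum_kU_krU_k^\dagger\otimes\Phi_k .
\]
Then $\cN(\rho)\le I_H\otimes\tau\otimes\sum_a\kb{aa}{aa}$, which is separable and has trace $d^3$. The operators $U_krU_k^\dagger/d$ are mutually orthogonal projectors held by Bob, and $\|T(\Phi_k)\|_\infty=d^{-2}$. So $\|T(Q)\|_\infty=1$, while $\Tr\{Q\cM(\rho)\}=d^3\Gamma$. Therefore
\[
W_{\mathrm{sep}}(\cM(\rho))\ge W(\cM(\rho))\ge d^3\Gamma\ge\Gamma\,W_{\mathrm{sep}}(\cN(\rho))\ge\Gamma\,W(\cN(\rho)).
\]
Normalizing $\rho$ proves the formula. Finally, $\cM\le\cD\circ\cN$ forces equality, since both maps preserve the trace.
\end{proof}

\section{On entanglement loss and the comparison of channels}\label{sec:prior}

\subsection{Entanglement loss}

The closest earlier results on loss are upper bounds. Discarding a qubit lowers the relative entropy of entanglement by at most two ebits, whereas it can lower the logarithmic negativity by an arbitrary amount \cite{HHHO05}. The change in the relative entropy of entanglement under a noiseless transfer is bounded by a discord quantity \cite{SKB12,CMM12}. Guo and Yang \cite{GY23} bound the drop in logarithmic negativity under invertible noise by the cost of implementing the inverse map. The disentangling power of bipartite unitaries was studied in \cite{LSW09}. To our knowledge, Corollary~\ref{cor:loss} is the first exact and efficiently computable expression for the worst-case loss in transmission through an arbitrary finite-dimensional channel.

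\subsection{Amortization}

For a point-to-point channel, the amortization inequality of \cite{BW18} is tight for a simple reason: $R_{\max}(\cN)$ is itself a maximum over inputs prepared by Alice. That argument does not extend to the bidirectional quantity of \cite{DBW17,BDWW19}, whose dual SDP involves a possibly entangled state of $A_0B_0$. Corollary~\ref{cor:bidirectional} supplies the missing direction. It concerns net max-Rains entanglement only, and does not say that $R_{\max}^{2\to2}$ is an achievable distillation rate.

\subsection{Comparison theorems}

Quantum versions of Blackwell's theorem characterize the convertibility of channels by guessing probabilities or conditional min-entropies \cite{Che09,Bus12,Gou18}. Jen\v{c}ov\'a \cite{Jen20} treats restricted classes of conversions, including LOCC and PPT ones, with min-entropies and guessing games adapted to each class. Lemma~\ref{lem:dual} and Proposition~\ref{prop:local} are duality arguments in this tradition. Theorem~\ref{thm:main} instead fixes a single entanglement measure of states in advance, and so the dual functionals have to be realized by actual states. Proposition~\ref{prop:universal} does this.

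Several ingredients of that construction are standard: unitaries with prescribed commutation phases, randomized rounding, and the removal of a constant by tensor powers. The use of a Hadamard matrix to separate the trace norms of an operator and its partial transpose comes from work on locking and on PPT states with secret key \cite{HHHO05,HPHH08}.

\section{Conclusion}\label{sec:conclusion}

For any two finite-dimensional channels with a common input and shared outputs, the largest advantage of one over the other in max-Rains entanglement is given by an additive SDP. Together with \cite{BW18}, this determines both ends of the range of the net entanglement of a channel use. The upper end needs no memory for Bob, while the lower end can require memories of unbounded dimension. The same theorem identifies the bidirectional max-Rains information as an amortized quantity.

Our memories are very large, and we do not know how their dimension must grow with the accuracy. We have also not determined the loss in transmission for $E_{\max}$, since Proposition~\ref{prop:local} requires both outputs to be Bob's, or for the Rains relative entropy. Our proofs do not settle either case.

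\end{document}
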